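# Consistency of the quantile dependence test: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ćmiel and Ledwina introduced a rank test of independence that averages the largest absolute values of the estimated quantile dependence function over a grid. They proved its consistency for smooth copulas by means of weak convergence of the empirical copula process. We give a short, self-contained proof that uses only the variance of a linear rank statistic, the variance of a binomial proportion, and Markov's inequality. The proof needs no smoothness of the copula and yields a finite-sample bound on the probability of a type II error. By a separate argument, we also remove the upper restriction on the grid size, so that consistency covers the grids recommended in practice.

## 1. Introduction

Rank tests of independence that are consistent against broad classes of alternatives go back to Hoeffding (1948) and Blum et al. (1961). Later constructions rely, among other things, on the empirical copula (Deheuvels (1979), Genest and Rémillard (2004)), on partitions of the sample space (Heller et al. (2016)), and on binary expansions (Zhang (2019)). The quantile dependence function $q$ of Ledwina (2015) leads to tests that also show where independence fails; see Ćmiel and Ledwina (2020, 2024), Ćmiel and Gibas (2025), and Medovikov (2026).

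This note concerns the statistic $T_n$ of Ćmiel and Ledwina (2024), which is computed on a grid of $d(n)\times d(n)$ points. Their Theorem 1 states that the test is consistent when the copula has continuous first-order partial derivatives, $d(n)\to\infty$, and $d(n)/\sqrt n\to0$. Their proof, the only one we know, controls the estimation error uniformly over the grid. It passes from the checkerboard estimator to the ordinary empirical copula and then applies the weak convergence theorem of Segers (2012).

The closest later result is that of Ćmiel and Gibas (2025). They proved, without derivatives, the consistency of a different test based on $q$. Their argument uses a non-uniform normal approximation to the hypergeometric law and does not concern $T_n$.

Our main contribution is a proof of the theorem that involves no empirical process. An average of the largest of several nonnegative numbers lies between their overall mean and the root of their sum of squares. Both bounds are built from sums, so it suffices to compute moments at one point at a time. The smoothness assumption is never used.

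The second contribution is not needed for the first. With Doob's inequality as the only additional tool, we show that the condition $d(n)/\sqrt n\to0$ can also be dropped.

Section 2 sets up the notation, and Section 3 states two pointwise moment bounds. The consistency results are in Section 4, and Section 5 contains a short discussion. All proofs are in the Appendix. Parts A.1–A.3 form the complete proof of the theorem of Ćmiel and Ledwina.

## 2. Quantile dependence function $q$ and its estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of a vector $(X,Y)$ with continuous marginal distribution functions $F$ and $G$. The copula $C$ is the distribution function of $(F(X),G(Y))$. The hypothesis $\mathbb H_0$ of independence says that $C(u,v)\equiv uv$ or, equivalently, that

$$q(u,v)=\frac{C(u,v)-uv}{\sqrt{uv(1-u)(1-v)}}$$

vanishes on $(0,1)^2$. We write $P_0$ and $\mathrm E_0$ for probability and expectation under $\mathbb H_0$.

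Ties have probability zero. Let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$ in their respective samples. For $u\in[0,1]$ put

$$a_i(u)=\mathbb 1(R_i\le\lfloor nu\rfloor)+(nu-\lfloor nu\rfloor)\,\mathbb 1(R_i=\lfloor nu\rfloor+1),$$

and define $b_i(v)$ in the same way from $S_i$. The empirical checkerboard copula and the associated standardised process are

$$\bar C_n(u,v)=\frac1n\sum_{i=1}^n a_i(u)b_i(v),\qquad 
\bar Q_n(u,v)=\sqrt n\,\frac{\bar C_n(u,v)-uv}{\sqrt{uv(1-u)(1-v)}}.$$

Thus $\bar Q_n/\sqrt n$ estimates $q$. The functions $a_i$ and $b_i$ are nondecreasing, take values in $[0,1]$, and satisfy

$$\sum_{i=1}^n a_i(u)=nu,\qquad \sum_{i=1}^n b_i(v)=nv. \tag{1}$$

Hence $n^{-1}\sum_i|a_i(u)-a_i(u')|=|u-u'|$, and likewise for the $b_i$. It follows that

$$|\bar C_n(u,v)-\bar C_n(u',v')|\le|u-u'|+|v-v'|. \tag{2}$$

## 3. Two moment bounds for the empirical checkerboard copula

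The first bound will control the critical value of the test, and the second its power.

**Proposition 1.** *For every $(u,v)\in(0,1)^2$ we have $\mathrm E_0\,\bar Q_n(u,v)^2\le2$.*

**Proposition 2.** *For every copula $C$ and every $(u,v)\in[0,1]^2$,*

$$\mathrm E\,|\bar C_n(u,v)-C(u,v)|\le\frac{3}{2\sqrt n}.$$

**Remark 1.** Both bounds rest on classical ideas, and we prove them in full to keep the argument self-contained. Proposition 1 comes from the variance formula for linear rank statistics; see Hájek and Šidák (1967). Ćmiel and Ledwina (2024) record that formula but do not use it in their consistency proof. Proposition 2 is a pointwise form of the usual comparison of an empirical copula with the joint and marginal empirical distribution functions; cf. Deheuvels (1979), Janssen et al. (2012), and Genest et al. (2017).

## 4. Test of global independence

### 4.1. Test statistic and its consistency

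For a positive integer $d=d(n)$, consider the grid

$$\Gamma_n=\Bigl\{\frac1{d+1},\dots,\frac d{d+1}\Bigr\}^2 .$$

Ćmiel and Ledwina take $d+1$ to be a power of two, which will play no role here. Let $|\bar Q|_{(1)}\le\dots\le|\bar Q|_{(d^2)}$ be the ordered values of $|\bar Q_n|$ on $\Gamma_n$. Given $t(n)\in(0,1)$, set $\kappa=\lceil t(n)d^2\rceil$ and

$$T_n=\frac1{d^2-\kappa+1}\sum_{k=\kappa}^{d^2}|\bar Q|_{(k)}.$$

Fix a level $\alpha\in(0,1)$. The test rejects $\mathbb H_0$ when $T_n>c_n$, where $c_n$ is the smallest $c$ with $P_0(T_n>c)\le\alpha$. Since $T_n$ is a rank statistic, $c_n$ does not depend on $F$ or $G$. We measure the departure from independence on the grid by

$$\delta_n=\frac1{d^2}\sum_{(u,v)\in\Gamma_n}|C(u,v)-uv|.$$

**Theorem 1.** *For all $n\ge2$, $d(n)\ge1$ and $t(n)\in(0,1)$,*

$$\mathrm E_0T_n^2\le2d(n)^2,\qquad c_n\le d(n)\sqrt{2/\alpha}, \tag{3}$$

*and, for every copula $C$ and every $c\ge0$,*

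$$4\sqrt n\,\delta_n\;P(T_n\le c)\le c+6. \tag{4}$$

*Consequently, if $d(n)\to\infty$ and $d(n)/\sqrt n\to0$, then $P(T_n>c_n)\to1$ whenever $X$ and $Y$ are dependent.*

**Remark 2.** The last assertion is Theorem 1 of Ćmiel and Ledwina (2024) with its first assumption deleted. That assumption requires $\partial C/\partial u$ and $\partial C/\partial v$ to exist and be continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively. It fails, for example, for $C(u,v)=\min(u,v)$. As in their theorem, the sequence $t(n)$ is arbitrary. The orders of magnitude found in their proof also follow: $T_n=O_P(d(n))$ under $\mathbb H_0$ by (3), while $T_n$ is at least of order $\sqrt n$ under a fixed alternative by (4).

### 4.2. Arbitrarily fine grids

For applications, Ćmiel and Ledwina (2024, Appendix A.2) suggest $d(n)=2^{\lfloor\log_2(n/2)\rfloor}-1$. This is of order $n$, so neither their theorem nor the last assertion of Theorem 1 applies to it. Inequality (4) holds for every grid, however, so only the bound on $c_n$ needs to be improved.

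**Theorem 2.** *For every $n\ge2$,*

$$\mathrm E_0\sup_{(u,v)\in(0,1)^2}\bar Q_n(u,v)^2\le128\,(1+2\log_2n)^2. \tag{5}$$

*Consequently, $c_n\le(1+2\log_2n)\sqrt{128/\alpha}$. The test is consistent against every dependent alternative with continuous margins, for any $d(n)\to\infty$ and any $t(n)\in(0,1)$.*

The proof uses a martingale from sampling without replacement, as in Serfling (1974). Applying Doob's inequality in each of two indices in turn is an idea of Cairoli (1970).

## 5. Conclusion and discussion

The consistency of $T_n$ follows from two moment bounds at a single point. One could also shorten the original argument by replacing Segers' theorem with the bound $\sup|\bar C_n-C|=O_P(n^{-1/2})$, which holds for every copula. That route still needs a uniform result for the bivariate empirical distribution function, such as the inequality of Kiefer (1961). The proof of Theorem 1 below needs no result of this kind.

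The proofs use only the fact that $T_n$ lies between the mean and the maximum of $|\bar Q_n|$ on the grid. Both theorems therefore hold for any rank statistic with this property, including the maximum itself and all normalised $\ell_r$ norms with $r\ge1$. The constants are crude, and in practice critical values should still be obtained by simulation.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Put $\xi_i=a_i(u)-u$ and $\eta_i=b_i(v)-v$. By (1), $\sum_i\xi_i=\sum_i\eta_i=0$, and so $\bar C_n(u,v)-uv=n^{-1}\sum_i\xi_i\eta_i$.

The $\xi_i$ are exchangeable and sum to zero. Therefore $\mathrm E\xi_1=0$ and $\mathrm E\xi_1\xi_2=-\mathrm E\xi_1^2/(n-1)$. Since $a_1^2\le a_1$, we also have $\mathrm E\xi_1^2\le u(1-u)$. The same statements hold for the $\eta_i$, with $v$ in place of $u$. Under $\mathbb H_0$ the two families are independent, so

$$\mathrm E_0\{\bar C_n(u,v)-uv\}^2=\frac1{n^2}\Bigl\{n+\frac{n(n-1)}{(n-1)^2}\Bigr\}\,\mathrm E\xi_1^2\;\mathrm E\eta_1^2\le\frac{uv(1-u)(1-v)}{n-1}.$$

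Thus $\mathrm E_0\bar Q_n(u,v)^2\le n/(n-1)\le2$. $\square$

### A.2. Proof of Proposition 2

Let $\hat u$, $\hat v$ and $\hat w$ be the proportions of indices $i$ for which, respectively, $F(X_i)\le u$, $G(Y_i)\le v$, and both inequalities hold.

Almost surely, the indices with $F(X_i)\le u$ are those with $R_i\le n\hat u$. Hence $a_i(\hat u)=\mathbb 1(F(X_i)\le u)$, and similarly $b_i(\hat v)=\mathbb 1(G(Y_i)\le v)$. This gives $\bar C_n(\hat u,\hat v)=\hat w$, and by (2),

$$|\bar C_n(u,v)-C(u,v)|\le|\hat u-u|+|\hat v-v|+|\hat w-C(u,v)|.$$

Each term on the right is the absolute deviation of a binomial proportion from its mean. Its expectation is at most the standard deviation of that proportion, which is at most $1/(2\sqrt n)$. $\square$

### A.3. Proof of Theorem 1

All sums and maxima below run over $(u,v)\in\Gamma_n$. Being an average of the largest values, $T_n$ satisfies

$$\frac1{d^2}\sum|\bar Q_n(u,v)|\le T_n\le\max|\bar Q_n(u,v)|. \tag{A.1}$$

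The right inequality gives $T_n^2\le\sum\bar Q_n(u,v)^2$, so $\mathrm E_0T_n^2\le2d^2$ by Proposition 1. Markov's inequality yields $P_0(T_n>d\sqrt{2/\alpha})\le\alpha$, which proves (3).

Since $\sqrt{uv(1-u)(1-v)}\le1/4$, we have $4\sqrt n\,|\bar C_n(u,v)-uv|\le|\bar Q_n(u,v)|$. The triangle inequality and the left inequality in (A.1) then give

$$4\sqrt n\,\delta_n\le T_n+\frac{4\sqrt n}{d^2}\sum|\bar C_n(u,v)-C(u,v)|.$$

By Proposition 2, the last term has expectation at most $6$. Multiplying by $\mathbb 1(T_n\le c)$ and taking expectations proves (4).

Finally, let $X$ and $Y$ be dependent and let $d(n)\to\infty$. The function $|C(u,v)-uv|$ is continuous and not identically zero. Convergence of its Riemann sums gives

$$\delta_n\to\int_0^1\!\!\int_0^1|C(u,v)-uv|\,du\,dv>0. \tag{A.2}$$

By (3) and (4), for all large $n$,

$$P(T_n\le c_n)\le\frac{d(n)\sqrt{2/\alpha}+6}{4\sqrt n\,\delta_n},$$

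and this tends to $0$ when $d(n)/\sqrt n\to0$. $\square$

### A.4. Proof of Theorem 2

We use Doob's (1953) inequality: a nonnegative submartingale $(W_k)$ satisfies $\mathrm E\max_{k\le m}W_k^2\le4\,\mathrm EW_m^2$.

*Reduction to a lattice.* Put $M=\max_{1\le k,l<n}|\bar Q_n(k/n,l/n)|$. The inequality

$$\sqrt n\,|\bar C_n(u,v)-uv|\le M\sqrt{u(1-u)}\sqrt{v(1-v)}$$

holds for all $u,v\in\{0,1/n,\dots,1\}$, both sides being zero on the boundary. Between consecutive multiples of $1/n$, the function $\bar C_n(u,v)-uv$ is affine in each variable separately. On such an interval the left side is therefore convex in that variable, while the right side is concave. So the inequality extends first to all $u$ and then to all $v$. Hence $\sup|\bar Q_n|=M$.

*A maximal inequality.* Define a permutation $\pi$ by $\pi(R_i)=S_i$. Under $\mathbb H_0$ it is uniformly distributed. For $1\le k,l<n$ put $N_{kl}=\#\{j\le k:\pi(j)\le l\}$, $w_k=k/(n-k)$, and

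$$Z_{kl}=\sqrt{w_kw_l}\;\bar Q_n\Bigl(\frac kn,\frac ln\Bigr)=\sqrt n\,\frac{nN_{kl}-kl}{(n-k)(n-l)}=\frac{\sqrt n}{n-l}\Bigl\{l-n\,\frac{l-N_{kl}}{n-k}\Bigr\}.$$

The ratio $(l-N_{kl})/(n-k)$ equals $P_0(\pi(n)\le l\mid\pi(1),\dots,\pi(k))$. Thus $Z_{kl}$ is a martingale in $k$, with respect to a filtration that does not depend on $l$. In particular, $\max_{l\le l'}|Z_{kl}|$ is a submartingale in $k$. Replacing $\pi$ by $\pi^{-1}$ shows that $Z_{kl}$ is also a martingale in $l$ for each fixed $k$. Two applications of Doob's inequality and Proposition 1 give, for $1\le k',l'<n$,

$$\mathrm E_0\max_{k\le k',\,l\le l'}Z_{kl}^2\le4\,\mathrm E_0\max_{l\le l'}Z_{k'l}^2\le16\,\mathrm E_0Z_{k'l'}^2\le32\,w_{k'}w_{l'}. \tag{A.3}$$

*Summation over blocks.* Divide $\{1,\dots,n-1\}$ into blocks according to the value of $\lfloor\log_2(w_k/w_1)\rfloor$. Since $w_k$ increases and $w_{n-1}/w_1=(n-1)^2$, there are at most $1+2\log_2n$ blocks.

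Take two blocks, with largest elements $k'$ and $l'$. On their product we have $w_kw_l\ge w_{k'}w_{l'}/4$, and so

$$\bar Q_n(k/n,l/n)^2\le\frac{4Z_{kl}^2}{w_{k'}w_{l'}}.$$

By (A.3), the maximum of $\bar Q_n(k/n,l/n)^2$ over this product has expectation at most $128$. Summing over all pairs of blocks proves (5).

Since $T_n\le M$, Markov's inequality gives the stated bound on $c_n$. In particular $c_n/\sqrt n\to0$, and consistency follows from (4) and (A.2). $\square$
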